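# Missing data and large categorical clusters: a capacity criterion for generic recovery under self-masking

Claude

*Autonomous unpublished manuscript*

## Abstract

A cluster is self-masking when it points to its own missingness vertex. One such cluster prevents recovery of the joint distribution uniformly over a cluster missingness graph. We ask when recovery remains possible at almost every parameter value. The variables are categorical and their joint distribution is unrestricted. Indicators within a cluster may be arbitrarily dependent, while missingness vertices are unconfounded and not adjacent to one another. To each self-masking cluster we attach a *capacity*, the value of a concave program determined by the graph and by the other clusters. For large clusters in fixed proportions, the joint distribution is recoverable almost everywhere if every self-masking cluster is below its capacity. It is recoverable at no strictly positive parameter if one of them is above. Only ties are left undecided. We also obtain an exact criterion when every cluster points to every missingness vertex, all variables have $k$ levels, and two partially observed clusters are large enough. With $n$ partially observed variables, whose largest cluster has size $b$, every joint distribution is recoverable under almost every mechanism if and only if $k^n<(k+1)^{n-b}$.

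## 1 Introduction

Health surveys ask several questions on each topic, and the answers on a sensitive topic often affect which of its questions are answered. An analyst may know which topics influence which nonresponse without knowing how individual items are related. Scott et al. (2026) introduced the cm-C-DMG for this situation. It is a graph with one vertex for each cluster of variables and one vertex for the missingness indicators of each partially observed cluster. They gave necessary conditions and sufficient conditions for recovering the joint distribution.

Their first necessary condition forbids an edge from a cluster to its own missingness vertex. Clustering makes this condition hard to meet, since the edge appears as soon as any item affects the missingness of any item on the same topic. The obstruction is inherited from variable-level graphs (Mohan and Pearl, 2014; Nabi et al., 2020), and it persists under faithfulness (Karvanen, 2026). However, these results only exhibit some laws that cannot be recovered. They do not say whether such laws are typical.

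The usual way around self-masking is a *shadow variable*, which is associated with the masked variable but excluded from its missingness mechanism (D'Haultfœuille, 2010; Miao and Tchetgen Tchetgen, 2016). For categorical data this leads to rank conditions (Ma et al., 2003; Mohan et al., 2018), and Tikka and Karvanen (2024) give rank conditions for colluders. The work closest to ours is that of Li et al. (2022). They use partially observed variables as shadow variables and also propose a blockwise model, in which each block masks only itself.

We show that the missingness patterns of other clusters are a second source of information, and we determine how much they provide. This source is available even when no variable is excluded from any mechanism. For the categorical models of Section 2, we obtain three results.

- For large clusters and arbitrary edges from clusters to missingness vertices, a capacity decides generic recoverability, except at ties (Theorem 1). The capacity can lie strictly between what shadow variables provide and what a count of observed cells would allow.
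- When all these edges are present, the variables have equally many levels, and two partially observed clusters are large, we give an exact criterion. It applies to every joint distribution (Theorem 2).
- If the indicators within each cluster are conditionally independent, large clusters are always generically recoverable (Proposition 2). The capacity constraint is therefore the cost of leaving their dependence unspecified.

Section 2 describes the model and Section 3 defines the capacity. Sections 4 and 5 treat joint distributions and macro causal effects. Section 6 discusses limitations. The Appendix contains the proofs.

## 2 Background and preliminaries

The substantive variables are partitioned into clusters $C_1,\dots,C_m$, which we often denote by their indices. Cluster $c$ has $b_c$ variables, each with values in $\mathbb Z_{k_c}$, where $k_c\ge2$. We write $\mathcal X$ for the joint state space and $\mathcal X_A$ for the state space of a set $A$ of clusters.

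Let $\mathcal M$ be the set of partially observed clusters. Any variable in these clusters can be missing, and all other variables are always observed. A *pattern* $r$ is a set of missing variables, and $r_c=r\cap C_c$. In state $x$ with pattern $r$ we observe the *cell* $x^r$, obtained by replacing the coordinates in $r$ by NA. The law of the cell is the *manifest distribution*.

A cm-C-DMG has a vertex $R_a$ for the indicators of each $a\in\mathcal M$. Let $\mathrm{pa}(a)$ be the set of clusters that point to $R_a$. These sets are arbitrary. We assume that $R_a$ has a self-loop, so that the dependence among its indicators is unspecified. We also assume that $R_a$ has no further edges, apart from those to proxies. The *full law* is then

$$
\Pr(x,r)=p(x)\prod_{a\in\mathcal M}\pi_a\big(r_a\mid x_{\mathrm{pa}(a)}\big). \tag{1}
$$

Our model consists of all laws (1) in which $p$ is a distribution and each $\pi_a$ is a strictly positive conditional distribution. Thus we do not use the edges between substantive clusters to restrict $p$.

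A cluster $a\in\mathcal M$ is *self-masking* if $a\in\mathrm{pa}(a)$. Its *shadow clusters* form the set $D_a=\{1,\dots,m\}\setminus\mathrm{pa}(a)$. It is *saturated* if $D_a=\varnothing$.

**Definition 1 (Recoverability at a parameter).** A quantity is *recoverable at* $(p,\pi)$ if it takes the same value at every parameter of the model with the same manifest distribution. It is *generically recoverable* if this holds for Lebesgue-almost every $(p,\pi)$.

This is the usual notion of generic identifiability (Allman et al., 2009). Uniqueness is global, and the competing parameter need not be generic.

It is convenient to work with odds. For $S\subseteq C_a$, put

$$
o_S=\frac{\pi_a(S\mid\cdot)}{\pi_a(\varnothing\mid\cdot)},\qquad q(x)=\Pr(x,\varnothing).
$$

Thus $o_S$ is a function of $x_{\mathrm{pa}(a)}$, and $o_\varnothing=1$. The probability of a cell is

$$
y(x^r)=\sum_{x_r}q(x)\prod_{c\in\mathcal M}o_{r_c}(x), \tag{2}
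$$

where the sum runs over the values of the missing variables. Complete cases give $q$, so the problem is to recover the odds.

## 3 Capacity in cluster graphs

Fix positive integers $\beta_c$ and let $b_c=\beta_cN$. The *weight* of cluster $c$ is $w_c=\beta_c\log k_c$, so that it has $e^{Nw_c}$ states. For a self-masking cluster $a$, let $\sigma_a=\sum_{c\in D_a}w_c$ be the total weight of its shadow clusters.

If $C_a\to R_c$, the pattern of cluster $c$ carries information about $C_a$. That pattern also hides part of $C_c$, and the loss must be made up elsewhere. The next definition singles out the clusters whose patterns can be used.

**Definition 2 (Relays).** If $a$ is not saturated, its set of *relays* is $\mathcal H_a=\mathcal M\setminus\{a\}$. If $a$ is saturated, $\mathcal H_a$ is the largest subset of $\mathcal M\setminus\{a\}$ in which every member points to the missingness vertex of some member, possibly itself.

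Let $h$ be the binary entropy, with natural logarithms, and let

$$
d_c(\zeta)=\zeta\log\frac{\zeta}{1/k_c}+(1-\zeta)\log\frac{1-\zeta}{1-1/k_c}.
$$

A *profile* assigns to each relay $c$ two numbers $0\le\rho_c\le\zeta_c\le1$. For $A\subseteq\mathcal H_a\cup\{a\}$, put $\mathrm{ch}(A)=\{c\in\mathcal H_a:\mathrm{pa}(c)\cap A\ne\varnothing\}$ and

$$
\Gamma(A)=\sigma_a-\sum_{c\in A\setminus\{a\}}\beta_c\,d_c(\zeta_c)
+\sum_{c\in\mathrm{ch}(A)\cap A}\beta_c\,\zeta_c\,h\!\left(\frac{\rho_c}{\zeta_c}\right)
+\sum_{c\in\mathrm{ch}(A)\setminus A}\beta_c\,h(\rho_c). \tag{3}
$$

We set $\zeta h(\rho/\zeta)=0$ when $\zeta=0$. Each $\Gamma(A)$ is a continuous concave function of the profile.

**Definition 3 (Capacity).** The *capacity* of a self-masking cluster $a$ is

$$
\operatorname{cap}(a)=\max\Big\{\min_{A\ni a}\Gamma(A)\ :\ \text{profiles such that }\Gamma(A)\ge0\text{ for all }A\subseteq\mathcal H_a\Big\}.
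$$

The capacity does not depend on the size of cluster $a$.

The two numbers in a profile have a Fourier interpretation. Summing a function over some variables keeps only the frequencies that vanish on those variables. Multiplying the function by the odds of a pattern shifts its frequencies, and can bring a hidden one into view. The number $\rho_c$ is the fraction of cluster $c$ that is missing. The number $\zeta_c$ is the fraction on which the shifted frequency vanishes.

**Proposition 1 (Bounds on the capacity).** For every self-masking cluster $a$,

$$
\sigma_a\le\operatorname{cap}(a)\le\sigma_a+\sum_{c\in\mathcal H_a}\beta_c\log(1+1/k_c).
$$

The first inequality is strict if and only if $C_a$ points to the missingness vertex of a relay. The second is an equality if $\{a,c\}\subseteq\mathrm{pa}(c)$ for every relay $c$.

**Example 1.** If $\mathrm{pa}(c)=\{c\}$ for all $c\in\mathcal M$, as in a blockwise self-censoring model, then $\operatorname{cap}(a)=\sigma_a$. All the capacity comes from shadow clusters. If every partially observed cluster is saturated, there are no shadow clusters, yet

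$$
\operatorname{cap}(a)=\sum_{c\in\mathcal M\setminus\{a\}}\beta_c\log(1+1/k_c).
$$

## 4 Recovering the joint distribution

Our main result compares the weight of each self-masking cluster with its capacity.

**Theorem 1 (Capacity criterion).** Fix the sets $\mathrm{pa}(a)$ and the numbers $k_c$ and $\beta_c$. For all sufficiently large $N$, model (1) with cluster sizes $b_c=\beta_cN$ has the following properties.

1. If $w_a<\operatorname{cap}(a)$ for every self-masking cluster $a$, then the full law, and hence $p$, is generically recoverable.
2. If $w_a>\operatorname{cap}(a)$ for some self-masking cluster $a$, then $p$ is not recoverable at any parameter with $p>0$.

The criterion is checked one cluster at a time, although all the mechanisms are unknown simultaneously. The next example shows that it does not reduce to counting equations.

**Example 2.** Take three partially observed clusters of binary variables, with

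$$
\mathrm{pa}(1)=\{1,2,3\},\qquad \mathrm{pa}(2)=\{1\},\qquad \mathrm{pa}(3)=\{2,3\},\qquad \beta_3\le\beta_2/8.
$$

Cluster 1 has no shadow cluster, and its relays are 2 and 3. The largest contribution that cluster 3 can make to $\Gamma(\{2,3\})$ and $\Gamma(\{1,2,3\})$ is $\beta_3\log(3/2)$. Maximizing $\Gamma(\{1,2,3\})$ subject to $\Gamma(\{2,3\})\ge0$ gives $\rho_2=\zeta_2/2$, and no other set lowers the value. Therefore

$$
\operatorname{cap}(1)=\beta_2\,\zeta\log2,
$$

where $\zeta\in(1/2,2/3)$ solves $\beta_2d_2(\zeta)=\beta_3\log(3/2)$. Since $\operatorname{cap}(3)\ge w_1$, the full law is generically recoverable for large $N$ whenever $\beta_3<\beta_1<\zeta\beta_2$. Recovery is impossible for large $N$ when $\beta_1>\zeta\beta_2$.

As $\beta_3/\beta_2\to0$, we have $\zeta\to1/2$. Counting the cells in which cluster 1 is entirely missing would instead suggest the threshold $\log_2(3/2)\approx0.585$.

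Now delete the edge $C_3\to R_3$. Cluster 1 is left without relays, and its capacity falls to zero. Self-masking in the small third cluster is what made the first cluster recoverable.

We turn to the graph in which every cluster points to every missingness vertex. Its only restriction is that the indicators of different clusters are independent given the data. Here the threshold is exact, and $p$ need not be generic.

**Theorem 2 (Exact criterion without shadow clusters).** For each $k\ge2$ there is an integer $L(k)$ with the following property. Suppose that all variables have $k$ levels, that every partially observed cluster is saturated, and that at least two of these clusters have $L(k)$ or more variables. Let $n=\sum_{c\in\mathcal M}b_c$ and $b=\max_{c\in\mathcal M}b_c$. The following statements about model (1) are equivalent.

1. $k^n<(k+1)^{n-b}$.
2. For every distribution $p$, the full law is recoverable at $(p,\pi)$ for almost every $\pi$.
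3. The distribution $p$ is recoverable at some parameter with $p>0$.

For binary variables, the condition is $b/n<1-\log_32\approx0.369$. Three large clusters of equal size suffice, and two clusters never do.

Finally, we compare cluster-level with variable-level missingness. Removing the self-loops makes each $\pi_a$ a product over the variables of $C_a$. In the terminology of Scott et al. (2026), this is an m-C-DMG without edges between indicators.

**Proposition 2 (Independent indicators).** Consider the submodel of (1) in which every $\pi_a$ is such a product, and let $k=\max_ck_c$. If every cluster has at least $216k^3$ variables, then the full law is generically recoverable in this submodel, whatever the sets $\mathrm{pa}(a)$.

## 5 Recovering macro causal effects

A macro causal effect is the distribution of some clusters under an intervention on other whole clusters. It is *identifiable from complete data* if it is a function of $p$ on the class of structural causal models compatible with the substantive cluster graph.

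Under the first case of Theorem 1, every such effect is recoverable outside a null set of parameters. This is informative when the substantive graph allows a set of distributions of positive measure. Theorem 2 needs no such qualification.

**Corollary 1.** Assume the hypotheses of Theorem 2 and $k^n<(k+1)^{n-b}$. Let the substantive cluster graph be arbitrary, with cycles and bidirected edges allowed. A macro causal effect is determined by the manifest distribution, for every compatible structural causal model and almost every mechanism $\pi$, if and only if it is identifiable from complete data.

## 6 Discussion

For the graphs considered here, a self-masking edge does not by itself decide whether a typical law is recoverable. For large clusters, the answer depends on how the weight of the cluster compares with its capacity. Edges into other missingness vertices can raise that capacity.

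The results have several limitations. Genericity refers to the whole model (1). Mechanisms that omit some permitted edges, including missingness completely at random, form a null set on which recovery can fail. The negative statements concern an unrestricted $p$, and known restrictions on $p$ could make recovery possible. The variables must be categorical, and we have not optimized the required cluster sizes. We also give no sample-size bounds, and the number of parameters grows exponentially with the number of variables.

Theorem 1 does not settle ties $w_a=\operatorname{cap}(a)$. It also remains open whether a capacity exists for graphs with confounded or adjacent missingness vertices.

## Appendix A: Proofs

Rescaling $q$ rescales (2) without affecting uniqueness. We may therefore treat the entries of $q$ and of the odds $o_S$, $S\neq\varnothing$, as free parameters. A property is *generic* if it holds outside the zero set of a nonzero complex polynomial. The real part of such a zero set is null.

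A matrix whose entries are polynomials in the parameters is generically injective as soon as it is injective at one complex parameter value. We say that $o_S$ is *determined* if it is recoverable at generic parameters.

We regard $\mathcal X$ as a product of cyclic groups, with characters $\chi_\xi$ indexed by frequencies $\xi\in\mathcal X$. For $f=\sum_\xi\hat f(\xi)\chi_\xi$, we repeatedly use the following fact.

> **(F)** The function $\sum_{x_r}f$ determines, and is determined by, the coefficients $\hat f(\xi)$ for which $\xi$ vanishes on $r$.

### A.1 Proof of Proposition 1

The profile $(\rho_c,\zeta_c)=(0,1/k_c)$ gives $\Gamma(A)=\sigma_a$ for all $A$. This proves the lower bound. If $\mathrm{ch}(\{a\})=\varnothing$, then $\Gamma(\{a\})=\sigma_a$ for every profile, so the bound is attained.

Call $(\rho_c,\zeta_c)=(1/(2k_c),1/k_c)$ the *central profile*. Since $d_c(1/k_c)=0$, it gives $\Gamma(A)\ge\sigma_a$, with strict inequality whenever $\mathrm{ch}(A)\ne\varnothing$. Hence $\operatorname{cap}(a)>\sigma_a$ if $\mathrm{ch}(\{a\})\ne\varnothing$.

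For the upper bound, take $A=\mathcal H_a\cup\{a\}$ and use

$$
\zeta h(\rho/\zeta)-d_c(\zeta)\le\zeta\log2-d_c(\zeta)\le\log(1+1/k_c).
$$

Both inequalities are equalities at $\rho=1/(k_c+1)$ and $\zeta=2/(k_c+1)$. Choose this profile, and suppose that $\{a,c\}\subseteq\mathrm{pa}(c)$ for all relays. Every relay in $A$ then contributes $\beta_c\log(1+1/k_c)$ to (3), so the profile is feasible. If $a\in A$, every relay outside $A$ contributes at least as much, because $h(\rho)\ge\zeta h(\rho/\zeta)$. ∎

### A.2 Proof of Theorem 1

#### Above capacity

**Lemma 1.** Suppose that $w_a>\operatorname{cap}(a)$. For all large $N$ and all positive $(q,o)$, there is a nonzero real function $\delta$ on $\mathcal X_{\mathrm{pa}(a)}$ such that

$$
\sum_{x_r}\delta\,q\prod_{c\ne a}o_{r_c}=0\qquad\text{for every pattern }r\supseteq C_a. \tag{4}
$$

*Proof.* We first remove the set $E=\mathcal M\setminus(\mathcal H_a\cup\{a\})$. It can be nonempty only if $a$ is saturated, in which case $\delta q$ is an arbitrary function on $\mathcal X$.

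The set $\mathcal H_a$ is obtained from $\mathcal M\setminus\{a\}$ by repeatedly deleting a cluster that points to the missingness vertex of no remaining cluster. Order $E$ by time of deletion, and look for a solution of the form

$$
\delta q=\delta'(x_{-E})\prod_v\big(\mathbf 1[x_v=0]-\mathbf 1[x_v=1]\big),
$$

where $v$ runs over the variables in $E$. Suppose that $r$ meets $E$, and let $e$ be the first cluster of $E$ that it meets. No factor $o_{r_c}$ in (4) depends on $x_e$, so summing over a variable of $r_e$ gives zero. If $r$ does not meet $E$, no such factor depends on $x_E$. It therefore suffices to solve (4) with $E$ deleted and $q=1$. This deletion does not change $\Gamma$, so we may assume $E=\varnothing$.

By (F), the system (4) says that $\sum_x\delta(x)f_{r,\xi}(x)=0$ for all the functions

$$
f_{r,\xi}=q\,\overline{\chi_\xi}\prod_{c\in\mathcal H_a}o_{r_c},\qquad r\supseteq C_a,\quad \xi|_r=0.
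$$

Group these equations according to the numbers $u_c=|r_c|$ and $z_c=|\{v\in C_c:\xi_v=0\}|$, for $c\in\mathcal H_a$. There are $N^{O(1)}$ groups. Each defines a profile $(\rho_c,\zeta_c)=(u_c/b_c,z_c/b_c)$.

Fix a group and a set $A\subseteq\mathcal H_a\cup\{a\}$. The factors $o_{r_c}$ with $c\notin\mathrm{ch}(A)$ depend only on $x_{-A}$, as does the part of $\chi_\xi$ outside $A$. Hence every $f_{r,\xi}$ in the group lies in the span of the functions

$$
q(x)\,\mathbf 1[x_{-A}=e]\,\overline{\chi_{\xi_A}}(x_A)\prod_{c\in\mathrm{ch}(A)}o_{r_c}(x),\qquad e\in\mathcal X_{-A}.
$$

We count these functions. If $a\in A$, then $\xi_a=0$. For $c\in A\setminus\{a\}$, the number of choices of $\xi_c$ is

$$
\binom{b_c}{z_c}(k_c-1)^{b_c-z_c}\le k_c^{b_c}e^{-b_cd_c(\zeta_c)}.
$$

For $c\in\mathrm{ch}(A)\cap A$, the set $r_c$ lies among the zeros of $\xi_c$, leaving at most $e^{b_c\zeta_ch(\rho_c/\zeta_c)}$ choices. For $c\in\mathrm{ch}(A)\setminus A$, it has at most $e^{b_ch(\rho_c)}$ choices. Since $|\mathcal X|=|\mathcal X_{\mathrm{pa}(a)}|e^{N\sigma_a}$, the rank of the group is at most

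$$
|\mathcal X_{\mathrm{pa}(a)}|\exp\big(N(\Gamma(A)-w_a\mathbf 1[a\in A])\big).
$$

Because $w_a>\operatorname{cap}(a)$, the minimum over $A$ of $\Gamma(A)-w_a\mathbf 1[a\in A]$ is negative at every profile. By compactness, it is at most $-\eta$ for some fixed $\eta>0$. The rank of (4) is therefore at most $N^{O(1)}e^{-\eta N}|\mathcal X_{\mathrm{pa}(a)}|$. For large $N$ this is less than the number of unknowns. The system is real, so it has a nonzero real solution. ∎

To prove the second statement of the theorem, replace $o_{C_a}$ by $o_{C_a}+\varepsilon\delta$ for a small $\varepsilon\ne0$. The odds stay positive. By (2) and (4), the manifest distribution, and hence the total mass, is unchanged. However,

$$
p(x)=q(x)\prod_{c\in\mathcal M}\ \sum_{S\subseteq C_c}o_S(x) \tag{5}
$$

changes wherever $\delta\ne0$.

#### Below capacity

We recover large patterns from smaller ones by linear algebra (Lemmas 2 and 3). A nonlinear argument starts the process (Lemmas 4 and 5). The second-moment method in the next proof is modelled on the covering argument of El Gamal and van der Meulen (1981).

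**Lemma 2 (Recovery through relays).** Fix a self-masking cluster $a$, a number $\theta\in(0,1]$, and a profile with $0<\rho_c<1$ such that

$$
\Gamma(A)>\theta w_a\mathbf 1[a\in A]\qquad\text{for all nonempty }A\subseteq\mathcal H_a\cup\{a\}. \tag{6}
$$

For all large $N$ the following holds. If, in each relay $c$, the odds of all patterns of size at most $\rho_cb_c$ are determined, then so is $o_S$ for every $S\subseteq C_a$ with $|S|\le\theta b_a$.

*Proof.* Consider patterns $r=S\cup\bigcup_{c\in\mathcal H_a}U_c$ with $|U_c|\le\rho_cb_c$. By (2), it suffices to show that the linear map

$$
\delta\longmapsto\Big(\sum_{x_r}\delta\,q\prod_{c\in\mathcal H_a}o_{U_c}\Big)_U, \tag{7}
$$

defined on functions of $x_{\mathrm{pa}(a)}$, is injective for one complex choice of $q$ and of the relay odds. We make this choice at random, in $M=\lceil(2^m+1)(1+\log|\mathcal X|)\rceil=O(N)$ independent rounds.

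*Choice of $q$.* If $D_a=\varnothing$, let $q=1$, and in every round let $\mathcal J=\{0\}$.

Otherwise, reserve $\lceil\log_2M\rceil$ variables of one shadow cluster. They will never be masked. In round $l$, let $\mathcal J$ contain one frequency $\gamma$ for each possible value on the unreserved variables of $D_a$. On the reserved variables, $\gamma$ encodes $l$. On $\mathrm{pa}(a)$, the frequencies $\gamma$ are independent and uniform. We index $\mathcal J$ after a uniform random translation of its unreserved $D_a$-part, so that each indexed $\gamma$ is uniform on all unreserved variables. Let $q=\sum\chi_\gamma$, summed over all rounds.

In both cases, $K=|\mathcal J|=e^{N\sigma_a+o(N)}$, and the frequencies occurring in $q$ have distinct restrictions to $D_a$.

*Choice of the odds.* Let $b_c'$ be the number of unreserved variables of relay $c$, and put $u_c=\lfloor\rho_cb_c'\rfloor$ and $z_c=\lfloor\zeta_cb_c'\rfloor$. Give each round its own family of

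$$
n_c=\Big\lfloor\tbinom{b_c'}{u_c}/M\Big\rfloor
$$

patterns of size $u_c$ on these variables, with disjoint families for different rounds. For each such pattern $U_c$, put $o_{U_c}=\chi_{\alpha(U_c)}$. The frequencies $\alpha(U_c)$ are independent, uniform on the unreserved variables of $\mathrm{pa}(c)$, and zero elsewhere.

*Revealing one coefficient.* Fix a frequency $\xi$ supported on $\mathrm{pa}(a)$, and fix a round. For a tuple $(\gamma,U)$ of this round, put

$$
\Xi=\xi+\gamma+\sum_{c\in\mathcal H_a}\alpha(U_c).
$$

The Fourier coefficient of $\delta q\prod_co_{U_c}$ at $\Xi$ is exactly $\hat\delta(\xi)$, because $\gamma$ is determined by its restriction to $D_a$. Call the tuple *good* if $\Xi$ vanishes on $S\cup\bigcup_cU_c$ and has exactly $z_c$ zeros among the unreserved variables of each relay $c$. By (F), if a good tuple exists, then the output of (7) determines $\hat\delta(\xi)$.

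Let $Z$ be the number of good tuples. For each tuple, $\Xi$ is uniform on the unreserved variables of $\mathcal H_a\cup\{a\}$. If $D_a\ne\varnothing$, this follows from the uniformity of $\gamma$. If $D_a=\varnothing$, each of these clusters is a parent of the missingness vertex of a relay, by Definition 2 and by $\Gamma(\{a\})>0$. Consequently,

$$
\mathbb EZ=K\,k_a^{-|S|}\prod_{c\in\mathcal H_a}n_cP_c,\qquad
P_c=\binom{b_c'-u_c}{z_c-u_c}\frac{(k_c-1)^{b_c'-z_c}}{k_c^{b_c'}}.
$$

Write $g_c=\zeta_ch(\rho_c/\zeta_c)$. Up to factors $e^{o(N)}$, Stirling's formula gives

$$
n_c=e^{b_ch(\rho_c)},\qquad \binom{z_c}{u_c}=e^{b_cg_c},\qquad n_cP_c=e^{b_c(g_c-d_c(\zeta_c))}. \tag{8}
$$

*Second moment.* Condition on the value of $\Xi$ for a good tuple $(\gamma,U)$. We bound the expected number of good tuples $(\gamma',U')$.

Those with $\gamma'\ne\gamma$ contribute at most $\mathbb EZ$. Indeed, the part of $\gamma'$ on $\mathrm{pa}(a)$ is still uniform and independent, and its unreserved part on $D_a$ takes each value at most once.

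Now take $\gamma'=\gamma$ and fix $I=\{c:U_c'\ne U_c\}$. Let $A$ consist of the clusters in $\mathcal H_a\cup\{a\}$ that belong to no $\mathrm{pa}(c)$ with $c\in I$. The new frequency $\Xi'$ equals $\Xi$ on $A$. It is conditionally uniform on the unreserved variables of the other clusters in $\mathcal H_a\cup\{a\}$. The expected count is therefore bounded by a product in which relay $c$ contributes the following factor.

| | $c\in I$ | $c\notin I$ |
|---|---|---|
| $c\in A$ | $\binom{z_c}{u_c}$ | $1$ |
| $c\notin A$ | $n_cP_c$ | $P_c$ |

Cluster $a$ contributes $1$ if $a\in A$, and $k_a^{-|S|}$ otherwise. After division by $\mathbb EZ$, the bound is

$$
\frac{k_a^{|S|\mathbf 1[a\in A]}}{K}
\prod_{c\in A\cap I}\frac{\binom{z_c}{u_c}}{n_cP_c}
\prod_{c\in A\setminus I}\frac1{n_cP_c}
\prod_{c\notin A\cup I}\frac1{n_c},
$$

where the products range over relays. If $A=\varnothing$, this is at most $1$. Otherwise, since $\mathrm{ch}(A)\cap I=\varnothing$, (8) bounds it by

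$$
\exp\big(-N(\Gamma(A)-\theta w_a\mathbf 1[a\in A])+o(N)\big).
$$

By (6), this too is at most $1$ for large $N$, uniformly in $S$. Summing over $I$ gives $\mathbb EZ^2\le(2^m+1)(\mathbb EZ)^2$. Hence $\Pr(Z>0)\ge1/(2^m+1)$.

The probability that all $M$ rounds fail for $\xi$ is thus less than $1/|\mathcal X|$. By the union bound, some outcome reveals every coefficient of $\delta$. For that outcome, (7) is injective. ∎

For saturated clusters there is a version without asymptotics.

**Lemma 3 (Recovery through saturated clusters).** Let $S\subseteq C_a$. For each $c$ in a set of saturated clusters other than $a$, let $\mathcal K_c$ be a family of patterns in $C_c$. Suppose that

$$
\prod_c\ \sum_{U_c\in\mathcal K_c}k_c^{-|U_c|}\ \ge\ k_a^{|S|}. \tag{9}
$$

For generic values of the odds in these families, those odds and the manifest distribution determine $q\,o_S$.

*Proof.* Write $e_\omega$ for the unit vector of a cell $\omega$, and $U=\bigcup_cU_c$. The cells with patterns $S\cup U$ form the vector $\sum_xq(x)o_S(x)v_x$, where

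$$
v_x=\sum_U\prod_co_{U_c}(x)\,e_{x^{S\cup U}}.
$$

We show that the vectors $v_x$ are generically independent. Multiplying all the numbers $o_{U_c}(x)$, $U_c\in\mathcal K_c$, by a common factor only rescales $v_x$. We may therefore treat the odds of the empty pattern as free too.

Join each state $x$ to each cell $x^{S\cup U}$ by an edge of weight $k_a^{-|S|}\prod_ck_c^{-|U_c|}$. The total weight at every cell is $1$. By (9), the total weight at every state is at least $1$. Hall's theorem now assigns distinct cells to the states. Since the clusters $c$ are saturated, their odds can be chosen separately for each $x$. Choose them in $\{0,1\}$ so that $v_x$ is the unit vector of its assigned cell. ∎

The next lemma adapts the tangent-space criterion for tensor identifiability (Chiantini and Ottaviani, 2012; Chiantini et al., 2014). Our summands lie on different varieties, so we include a proof.

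**Lemma 4 (Uniqueness of summands).** Let $F_x:\mathbb C^\ell\to\mathbb C^{\ell'}$, with $\ell\ge1$, be finitely many polynomial maps, and let $\Phi(q,t)=\sum_xq_xF_x(t_x)$. Let $W(t)$ be the span of all the vectors $F_x(t_x)$ and their first partial derivatives. Call $t$ *regular* if

- (a) these vectors are linearly independent;
- (b) for every $x$ and every direction $\delta\ne0$, there is a direction $\eta$ such that $\mathrm d^2F_x(t_x)[\delta,\eta]\notin W(t)$.

If a regular point exists, then for generic $(q,t)$ every $(q',t')$ with $\Phi(q',t')=\Phi(q,t)$ has the same summands, up to order.

*Proof.* Condition (a) is a maximal-rank condition on a polynomial matrix. Given (a), so is (b). Thus

$$
\Omega=\{(q,t):t\text{ is regular and all }q_x\ne0\}
$$

is a nonempty Zariski-open set. On $\Omega$, the differential of $\Phi$ is injective and has image $W(t)$. The closure $J$ of the image of $\Phi$ is therefore irreducible, with the same dimension as the parameter space.

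The singular locus of $J$ and the closure of $\Phi(\Omega^c)$ have smaller dimension. For generic $(q,t)$, the point $y=\Phi(q,t)$ avoids both. Every preimage $(q',t')$ of $y$ then lies in $\Omega$, and $\Phi$ is locally biholomorphic onto $J$ at both preimages. We obtain a local biholomorphism $(q,t)\mapsto(q',t')$ that preserves $\Phi$. At corresponding points $W(t)=W(t')$, since both are the tangent space of $J$.

Vary $q$ while holding $t$ fixed. All first derivatives of $F_x$ at $t_x'$ remain in the fixed space $W(t)$. Differentiating gives $\mathrm d^2F_x(t'_x)[\dot t'_x,\eta]\in W(t')$ for every $\eta$, so $\dot t'_x=0$ by (b). Hence $t'$ depends on $t$ alone, and $t\mapsto t'$ is a local biholomorphism. Differentiating $\Phi(q,t)=\Phi(q',t')$ in $q_x$ now gives

$$
F_x(t_x)=\sum_zc_{xz}F_z(t'_z)
$$

for an invertible matrix $c$. Let $P$ be the common span of these two families.

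Next vary only $t'_z$, in a direction $\delta\ne0$. The last identity gives

$$
\mathrm dF_x(t_x)[\dot t_x]\equiv c_{xz}\,\mathrm dF_z(t'_z)[\delta]\pmod P.
$$

The vector $\mathrm dF_z(t'_z)[\delta]$ is nonzero modulo $P$, by (a) at $t'$. The images of the maps $\mathrm dF_x(t_x)$ are independent modulo $P$, by (a) at $t$. Thus $c_{xz}\ne0$ for at most one $x$. Since $c$ is invertible, the two families agree up to order and scaling. Comparing coefficients in $y$ finishes the proof. ∎

**Lemma 5 (Recovery of pairs).** Let $a$ and $a'$ be saturated clusters with at least $L$ variables each, where $L$ is large enough in terms of $k=\max(k_a,k_{a'})$. For generic values of $q$ and of the odds of the two-element patterns in these clusters, those odds are recoverable. The same holds, on the support of $q$, when $q$ is restricted to any fixed support.

*Proof.* Choose $G\subseteq C_a$ and $G'\subseteq C_{a'}$ of size $L$. Consider the cells in which all other variables are observed and take fixed values, and let $x$ range over the states of $G\cup G'$. Let $S$ range over $\varnothing$ and the pairs in $G$. Let $T$ range over $\varnothing$ and the pairs in $G'$. For a function $g(S,T)$, put

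$$
F_x[g]=\sum_{S,T}g(S,T)\,o_S(x)\,o_T(x)\,e_{x^{S\cup T}}.
$$

We observe $\sum_xq(x)F_x[1]$, where $F_x[1]$ is a polynomial in the odds $t_x$ at state $x$. Each summand has exactly one complete cell, which identifies $x$. Its other coordinates then give $t_x$. By Lemma 4, it suffices to find a regular point. Regularity passes to subsets of the states, which accounts for the last assertion.

Take $o_S=\chi_{\alpha_S}$ and $o_T=\chi_{\alpha_T}$, with $\alpha_\varnothing=0$ and the other frequencies independent and uniform. For each frequency $\xi$, define a bipartite graph $B_\xi$ by joining $S$ to $T$ when $\xi+\alpha_S+\alpha_T$ vanishes on $S\cup T$. We claim that some outcome has the following property.

> **(P)** In every $B_\xi$, every pair has at least two nonempty common neighbors with the empty set on its own side.

Fix a pair $S$. With probability at least $1-e^{-cL}$, the frequency $\alpha_S$ has at least $L/(2k)$ zeros in $G'$. Here $c>0$ denotes constants depending only on $k$. Condition on such an $\alpha_S$, and fix $\xi$. A pair $T$ among these zeros is adjacent to both $S$ and $\varnothing$ when $\alpha_T$ takes prescribed values on $S\cup T$. These events are independent for different $T$, and each has probability at least $k^{-4}$. The probability that fewer than two occur is at most $e^{-cL^2}$.

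The same argument applies on the other side. Thus (P) fails with probability at most $L^2(e^{-cL}+k^{2L}e^{-cL^2})$, which is less than $1$ for large $L$. Fix an outcome satisfying (P).

Call $g$ *additive* if $g(S,T)=u(S)+v(T)$. The vector $F_x[1]$ and its partial derivatives form a basis of $\{F_x[g]:g\text{ additive}\}$. Moreover,

$$
\sum_x\chi_\xi(x)F_x[g]=\sum_{(S,T)\in B_\xi}g(S,T)\,f_{\xi,S,T},\qquad
f_{\xi,S,T}=\sum_x\chi_{\xi+\alpha_S+\alpha_T}(x)\,e_{x^{S\cup T}}.
$$

The vectors $f_{\xi,S,T}$ with $(S,T)\in B_\xi$ are linearly independent. Different patterns use different cells, and for a fixed pattern these vectors are nonzero multiples of distinct characters.

By (P), every $B_\xi$ is connected. An additive function that vanishes on its edges therefore vanishes everywhere. Since the Fourier transform is invertible, (a) follows. Fourier inversion also shows that, if $F_x[g]\in W$, then on each $B_\xi$ the function $g$ agrees with an additive function.

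For (b), suppose by symmetry that $\delta_{S_0}\ne0$ for a pair $S_0\subseteq G$. In any $B_\xi$, take two nonempty common neighbors $T_0,T_1$ of $S_0$ and $\varnothing$. The second derivative in the directions $\delta$ and $\partial/\partial o_{T_0}$ is a nonzero multiple of $F_x[g]$, where

$$
g(S,T)=\frac{\delta_S}{o_S(x)}\mathbf 1[T=T_0],\qquad \delta_\varnothing=0.
$$

The alternating sum of $g$ around the four-cycle $S_0,T_0,\varnothing,T_1$ is nonzero, whereas that of an additive function is zero. Hence $F_x[g]\notin W$.

The point is therefore regular. Varying $G$, $G'$ and the fixed values covers all pairs and all states. ∎

It remains to combine these lemmas. Assume that $w_a<\operatorname{cap}(a)$ for every self-masking cluster.

*Profiles at every scale.* For each such $a$, mix an optimal profile with a small amount of the central profile of Section A.1. At the central profile, $\Gamma(A)\ge0$ for all $A$. The inequality is strict for nonempty $A\subseteq\mathcal H_a$, because either $\sigma_a>0$ or $\mathrm{ch}(A)\ne\varnothing$. By concavity, the mixture $(\rho,\zeta)$ satisfies (6) with $\theta=1$, and it has $0<\rho_c<1$.

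By concavity again, for every $\theta\in(0,1]$ the profile

$$
\big(\theta\rho_c,\ \theta\zeta_c+(1-\theta)/k_c\big)
$$

satisfies (6) with that $\theta$. Let $\lambda\in(0,1)$ bound all the $\rho_c$, for all $a$.

Let $\mathsf I(\theta)$ be the statement that $o_S$ is determined whenever $S\subseteq C_c$ and $|S|\le\theta b_c$. If $c$ is not self-masking, all its odds are determined, since $y(x^S)=o_S(x)\sum_{x_S}q(x)$. Lemma 2 therefore gives, for each fixed $\theta$ and all large $N$,

$$
\mathsf I(\lambda\theta)\ \Longrightarrow\ \mathsf I(\theta). \tag{10}
$$

*Starting the induction.* We prove $\mathsf I(\theta_0)$ for some $\theta_0>0$ independent of $N$.

Suppose that $a$ is self-masking but not saturated, and let $S\subseteq C_a$. Fix the variables of $\mathrm{pa}(a)$ outside $S$. The cells with pattern $S$ give a linear system for $o_S$. Its matrix is $q$, with rows indexed by $x_{D_a}$ and columns by $x_S$. This matrix is generically injective if $k_a^{|S|}\le e^{N\sigma_a}$. Thus patterns up to a fixed positive fraction of the cluster size are determined in every unsaturated cluster.

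If exactly one cluster is saturated, all its relays are unsaturated. Lemma 2 applies to it with a sufficiently small fixed $\theta$.

If at least two clusters are saturated, Lemma 5 determines their pairs. Lemma 3, using the pairs of another saturated cluster, then determines their singletons. Let $k=\max_ck_c$ and proceed by induction on $s$, for $3\le s\le\min_cb_c/k^3$. The patterns of size $s-1$ in another saturated cluster $c$ satisfy

$$
\binom{b_c}{s-1}k^{-(s-1)}\ge\Big(\frac{b_c}{k(s-1)}\Big)^{s-1}\ge k^{2(s-1)}\ge k^s.
$$

Lemma 3 therefore determines the patterns of size $s$ in every saturated cluster.

This proves $\mathsf I(\theta_0)$. A number of applications of (10) that does not depend on $N$ now gives $\mathsf I(1)$. All the odds, and hence the full law, are determined. ∎

### A.3 Proof of Theorem 2

Statement 2 clearly implies statement 3.

Suppose that statement 1 fails. Since $k$ and $k+1$ are coprime, $k^n>(k+1)^{n-b}$. Let $a\in\mathcal M$ have size $b$. For each value of the fully observed variables, the system (4) has $k^n$ unknowns and $(k+1)^{n-b}$ equations, so it has a nonzero solution. The perturbation following Lemma 1 shows that statement 3 fails.

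Now assume statement 1. It is equivalent to $n-b>\kappa b$, where $\kappa=\log k/\log(1+1/k)$. For $s\ge1$, put $M_s=\lceil\kappa s\rceil$.

We use the following case of Baker's theorem on linear forms in logarithms (Baker, 1975, Theorem 3.1). There is a constant $C=C(k)$ such that, for all positive integers $u$ and $v$,

$$
|u\log(k+1)-v\log k|\ge(u+v)^{-C}.
$$

Taking $u=M_s$ and $v=M_s+s$ gives

$$
M_s\log(1+1/k)-s\log k\ge(2M_s+s)^{-C}.
$$

This bound decays only polynomially in $s$. Hence there is an integer $s_0=s_0(k)$ such that

$$
(1+1/k)^{M_s}\big(1-(k+1)^{-s}\big)^{\kappa+1}\ge k^s\qquad\text{for all }s>s_0. \tag{11}
$$

Choose $L(k)$ large enough for Lemma 5 and such that $\binom{L(k)}2\ge k^{s_0+2}$.

Fix any $p$. We recover the odds on its support, which is also the support of $q$. By (5), varying a singleton odds at $x$ moves $q(x)$ while leaving all pair odds and all other values of $q$ fixed. The nonzero polynomial supplied by Lemma 5 therefore remains nonzero as a rational function of $\pi$. For almost every $\pi$, the pair odds in the two large clusters are recoverable.

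All later steps use Lemma 3, whose exceptional set involves only the odds. A pattern of size at most $s_0$, in any cluster, is recovered using the pairs of a different large cluster.

Let $S\subseteq C_a$ have size $s>s_0$, and suppose that all smaller patterns have been recovered. Since $s\le b$ and $b_c\le b$,

$$
\sum_{c\in\mathcal M\setminus\{a\}}\min(b_c,s)\ge\frac sb\,(n-b)>\kappa s.
$$

We can therefore choose sets $G_c\subseteq C_c$, for $c\in\mathcal M\setminus\{a\}$, each of size at most $s$ and with total size $M_s$. At most $\kappa+1$ of them have size $s$. Let $\mathcal K_c$ consist of the subsets of $G_c$ of size less than $s$.

The factor of $c$ in (9) is $(1+1/k)^{|G_c|}$, multiplied by $1-(k+1)^{-s}$ when $|G_c|=s$. Thus (11) implies (9), and $o_S$ is recoverable. Induction on $s$ proves statement 2. ∎

### A.4 Proof of Proposition 2

In this submodel $o_S=\prod_{v\in S}o_{\{v\}}$, so it suffices to determine singletons. For unsaturated clusters, the direct formula and the shadow-cluster system of Section A.2 apply unchanged.

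For a saturated cluster, we verify Lemma 4 at a coordinate point, a device used by Catalisano et al. (2002). Choose three disjoint groups of $L=72k^3$ variables in the cluster. Fix the values of all other variables, and keep the cells with at most one missing variable in each group and none elsewhere. After absorbing normalizing constants into $q$, these cells form the vector

$$
\sum_xq(x)\,A_1(x)\otimes A_2(x)\otimes A_3(x).
$$

Here $A_j(x)$ ranges over vectors of coordinate sum one on the $L+1$ possible cells of $x$ in group $j$.

For each $x$, independently choose a uniform variable $s_j(x)$ in each group. Let $A_j(x)$ be the unit vector of the cell that masks $s_j(x)$. At this point, the tensor and its derivatives form a basis of the coordinate space on the *cross* of $x$. The cross consists of the cells of $x$ whose pattern agrees with $(s_1(x),s_2(x),s_3(x))$ in at least two groups.

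Two crosses that meet share a cell with three missing entries. A cross has fewer than $3L$ such cells. Each is compatible with $k^3$ states, and belongs to the cross of a given other state with probability at most $3/L^2$. Therefore

$$
\sum_{x'\ne x}\Pr(\text{the crosses of }x\text{ and }x'\text{ meet})\le9k^3/L=1/8.
$$

The asymmetric local lemma (Molloy and Reed, 2002) states that finitely many events can all be avoided if each has probability at most $1/8$ and is mutually independent of all others outside a family of total probability at most $1/4$. We can thus make all crosses disjoint, which gives (a).

For (b), a nonzero direction $\delta$ has, say, a nonzero coordinate at a pattern $U\ne\{s_1(x)\}$ of group 1. Let $\eta$ move mass from $\{s_2(x)\}$ to $\varnothing$ in group 2. The second derivative is nonzero at the cell of $x$ with pattern $U\cup\{s_3(x)\}$.

This cell lies in no cross. That is clear if $U=\varnothing$. Otherwise, suppose it lies in the cross of $x'$. Then $U=\{s_1(x')\}$, so $x'\ne x$. Masking $s_2(x)$ as well gives a cell in both crosses, a contradiction. Hence (b) holds.

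Lemma 4 recovers the summands, and their complete cells identify their states. Varying the groups and the fixed values covers every singleton. ∎

### A.5 Proof of Corollary 1

If the effect is a function of $p$, Theorem 2 recovers it for every $p$ and almost every $\pi$. Otherwise, two compatible structural causal models have the same $p$ and different effects. Attaching the same mechanism to both gives the same manifest distribution, whichever mechanism is chosen. ∎
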